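# First and Last Impressions: Belief Formation with Finite Memory and Noisy Perception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a population of agents who watch the same signals, drawn independently given the state of the world. Each agent has $m$ states of mind, follows the same updating rule, and perceives the signals with errors of his own. The errors may be small, but they must keep rare events from being reliably recognized, as Gaussian errors do when evidence has bounded strength. We show that, given the true state and up to any fixed mean square error, the share of agents who come to believe a theory is a function of $O(m^2)$ of the signals. This order is sharp. When signals and errors are identically distributed and the rule does not change over time, the share is a function of the first and the last $O(m^4)$ signals. The bounds hold for every rule, optimal or not, and do not depend on how many signals arrive. Two agents who share the signals in between then agree hardly more often than two who see independent samples. In a Gaussian example with three theories, the same result shows that shared evidence in between does almost nothing to make one agent's pairwise judgments transitive.

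> *Begin at the beginning, and go on till you come to the end: then stop.*
> Lewis Carroll

## 1 Introduction

Economic models usually let an agent's belief summarize everything he has seen. A Bayesian who compares two theories adds up log likelihood ratios, so each observation counts according to its strength, whenever it arrived. Actual beliefs often give a special place to the first and the latest observations (Hogarth and Einhorn (1992)). Consider the following example.

Anna and Bruno have worked in the same clinic for thirty years, and have watched the same patients take the same remedy. Case by case their impressions differ only slightly. Yet Anna believes that the remedy works and Bruno believes that it does not. When asked why, each speaks of some early cases and of some recent ones. The thousands of cases they shared in between seem to have done nothing to bring them together.

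Compte and Postlewaite (2012) propose to explain puzzles of belief by supposing that an agent has finitely many states of mind, and moves among them by a single rule that serves for many problems. They argue that such an agent gains by ignoring weak evidence, and that this leaves him open to superstition. They also raise two further issues: how such a rule copes with errors of perception, and how it might handle more than two theories.

Their premise makes prediction difficult. If the rule is not tailored to the problem at hand, we cannot find it by solving that problem. Our aim is therefore to find out what is true of *every* rule with $m$ states of mind.

We study a population that sees a common record of signals, independent given the true state. Each member perceives the signals with private errors, which we assume make it unlikely that two members notice the same rare event. We fix the true state and ask how the share of believers varies with the record. There are two main results. Both hold up to an arbitrarily small mean square error, with constants that depend only on that tolerance and on the perception errors.

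First, the share depends on only $O(m^2)$ signals, however long the record and even if the rule changes over time. No smaller order will do. Second, if the rule and the distribution of signals and errors do not change over time, the share depends only on the first and last $O(m^4)$ signals. We show that the exponent 4 cannot be lowered below $5/2$, but we do not determine its best value.

Primacy and recency are thus, in this setting, the only ways in which the particular record can move opinion. The middle of the record matters through the distribution from which it is drawn, and that is how agents learn. What it happened to contain washes out.

This is not because finite minds forget quickly. An agent may keep an opinion for an arbitrarily long time, and his own opinion may well have been formed in the middle of the record. But different agents will have formed theirs at different moments.

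The finite-state model goes back to Hellman and Cover (1970). Wilson (2014) derives order effects and polarization for optimal rules, and Rabin and Schrag (1999) obtain the weight of first impressions from an assumed misreading of evidence. Compte (2023) develops the case of one coarse rule used across problems. These papers show that particular rules have particular biases. We restrict the form that dependence on the record can take under any rule.

Mathematically, our first result is a "junta theorem" in the sense of Friedgut (1998), with memory in the place of total influence. We use hypercontractivity as in Benjamini, Kalai and Schramm (1999), and random restrictions as in Bourgain (2002). The closest work on memory concerns the detection of a slightly biased coin. Braverman, Garg and Woodruff (2020) show that tracking the majority of $n$ tosses takes polynomially many states. Braverman, Garg and Zamir (2021) locate the threshold for small memory at a bias of $n^{-1/3}$. Our Lemma 1 is a martingale counterpart of their bound, and the exponent is theirs. Steinke, Vadhan and Wan (2014) and Chattopadhyay et al. (2018) bound Fourier coefficients of general finite-state rules by quantities that grow with $n$. We know of no earlier result that confines the dependence of an arbitrary rule to a number of signals independent of $n$, or that says where those signals lie.

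Section 2 sets out the model and Section 3 states the main results. Section 4 draws consequences for weak evidence, order effects, disagreement and the comparison of three theories. Section 5 discusses the assumptions.

## 2 The model

**Decision problem.** The agent sees $n$ signals and then gives a verdict, a number $V\in[-1,1]$. The leading case is $V=1$ if he believes a given theory and $V=-1$ if he does not. Payoffs and the number of theories play no role. All probabilities are conditional on the true state of the world. Our bounds are uniform in $n$, so they also apply conditional on a random decision date that is independent of everything else.

**The signals received.** The record is $x=(x_1,\dots,x_n)$. For a set of dates $J$ we write $x_J=(x_t)_{t\in J}$. When two theories are compared, $z(x_t)$ denotes the log likelihood ratio of signal $x_t$, and $|z(x_t)|$ is its strength.

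**Perceptions.** Signal $x_t$ gives rise to a random perception $y_t$. The pairs $(x_t,y_t)$ are independent across dates. Given the record, different agents' perceptions are independent. Write $\|h\|_p=(E|h|^p)^{1/p}$.

**Assumption 1:** There is $p\in(1,2)$ such that, for every date $t$ and every function $\varphi$,
$$\big\|E[\varphi(y_t)\mid x_t]\big\|_2\le\|\varphi(y_t)\|_p .$$

Throughout, we let
$$\gamma=\frac2p-1\in(0,1).$$

This property is known as hypercontractivity. To interpret it, let $\varphi$ be the indicator of an event of probability $q$. If one agent perceives the event, another perceives it with probability at most $q^\gamma$. Agents may agree on almost every signal, but not on very rare events.

The assumption holds in each of the following cases (see Lemma 4).

* **(a)** There are finitely many perceptions, and each has probability at least $\varepsilon>0$ after any signal. Then $p$ depends only on $\varepsilon$.
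* **(b)** $y_t=z(x_t)+\sigma\xi_t$, where $\xi_t$ is an independent standard normal, $\sigma>0$ and $|z|\le\beta$. Then $p$ depends only on $\beta/\sigma$.
* **(c)** $y_t$ is as in (b), but $z(x_t)$ is normal. Then $p=1+\rho^2$, where $\rho$ is the correlation of $z(x_t)$ and $y_t$.

In cases (a) and (b), one value of $p$ serves for all distributions of signals.

**Limited information processing.** A *mental process* consists of a set $S$ of $m$ states of mind, an initial state $s_0$, transitions
$$s_t=T_t(s_{t-1},y_t,u_t),$$
and a report $g:S\to[-1,1]$. The $u_t$ are independent private randomizations, uniform on $[0,1]$. The verdict is $V=g(s_n)$. The transitions and the report are arbitrary, and may or may not be tailored to the problem.

We call the model *stationary* if $T_t$ does not depend on $t$ and the pairs $(x_t,y_t)$ are identically distributed. The mental systems of Compte and Postlewaite (2012) have transitions of this kind.

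**Opinion.** The average verdict in a large population that sees the record $x$ is
$$F(x)=E[V\mid x].$$
When $V=\pm1$, the share of believers is $(1+F)/2$. We measure what the signals at dates $J$ leave unexplained by
$$R(J)=E\big(F-E[F\mid x_J]\big)^2 .$$

*Example 1:* The agent perceives only which of two theories a signal favors. He changes his mind after $k$ contrary perceptions in a row, which takes $m=2k$ states. If the two perceptions are equally likely, he holds each opinion for about $2^k$ periods. His verdict is thus typically fixed by a run far from either end of a long record.

Suppose now that he misreads a small fraction of the signals. When $k$ is large, another agent is unlikely to perceive the same run. On almost every long record, about half the population ends up on each side. The question is whether a better design could make opinion respond to the record as a whole.

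## 3 Which signals matter

### 3.1 The number of signals

A population of Bayesians does respond to the whole record. Its opinion is a symmetric function of identically distributed signals, and any $N$ of them explain at most a fraction $N/n$ of its variance. Finite minds are at the opposite extreme.

**Proposition 1:** Under Assumption 1 there is a constant $C$, depending only on $p$, with the following property. For every mental process with $m$ states and all $n,N\ge1$, there is a set $J$ of at most $N$ dates such that
$$R(J)\le C\left(\frac{m^2}{N}\right)^{\gamma/4}.$$

**Proof:** See appendix.

The set $J$ is chosen before the record is drawn. For any tolerance $\varepsilon$, about $m^2(C/\varepsilon)^{4/\gamma}$ signals account for opinion.

The argument rests on two budgets. Follow an observer's forecast of the agent's final verdict. Suppose that at some date the agent is in a given state with probability $\pi$, and that the next perception then moves the forecast by $r$ on average. This uses up at least $\pi r^2$ of the variance of the verdict. It also adds at least $\pi^2r$ to the expected distance between the forecasts for two independent agents, because with probability $\pi^2$ both are in that state and may now be separated.

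Both budgets are bounded. Together they prevent the verdict from being built out of many small, frequent movements. Rare movements remain possible, but under Assumption 1 agents do not share them.

### 3.2 Their position

A process that changes over time can pick any dates it likes. A stationary process cannot.

Let $J_N$ consist of the first $N$ and the last $N$ dates.

**Proposition 2:** Under Assumption 1 there is a constant $C$, depending only on $p$, such that in the stationary model, for every mental process with $m$ states and all $n,N\ge1$,
$$R(J_N)\le C\left(\frac{m^4}{N}\right)^{\gamma/8}.$$

**Proof:** See appendix.

There is no assumption of ergodicity, monotonicity or aperiodicity, and no lower bound on transition probabilities. The same window works for all processes with $m$ states and all horizons. In cases (a) and (b), it also works for all problems.

The reason is that a stationary process is a poor clock. It cannot single out a date far from both ends without treating many other dates in a similar way. Such a date therefore has little weight, and the two budgets show that dates of little weight have little effect even in total.

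### 3.3 How far the bounds can be improved

**Proposition 3:** Let the signals be fair coin tosses $x_t=\pm1$, each perceived correctly with probability $(1+\rho)/2$, where $0<\rho<1$. For every even $k\ge8$ there is a stationary process with $m=3k+1$ states such that, for all $n\ge m^{5/2}$:

(i) $R(J)>\rho^2/60$ for every set $J$ of at most $m^2/100$ dates;

(ii) $R(J_N)>\rho^2/60$ for every $N\le m^{5/2}/300$.

**Proof:** See appendix.

For given $n$, continuity extends these inequalities to a slightly biased coin, and so to problems in which the signals are informative about the state.

The order $m^2$ in Proposition 1 is therefore exact. Part (ii) shows that the window must be wider than the number of signals that matter. The agent in the proof lets roughly $m^{5/2}$ periods go by, and only then starts counting.

## 4 Consequences of finite memory

Below, $C$ denotes a constant that depends only on $p$. The proofs are in the appendix.

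**Weak evidence.** Suppose that $y_t=z(x_t)+\sigma\xi_t$ as in case (b), but with no bound on the strength of evidence. Very strong signals may then be recognized by everybody, and may matter wherever they occur. Fix any $\beta>0$, and call a signal *weak* if $|z(x_t)|\le\beta$.

**Corollary 1:** Conditional on the dates and values of the signals that are not weak, the conclusion of Proposition 1 holds, with $p$ depending only on $\beta/\sigma$.

Given the striking episodes, opinion ignores what all but $O(m^2)$ of the weak signals happened to say. In Compte and Postlewaite (2012), neglect of weak evidence is a feature that evolution would favor. With Gaussian perception errors, neglect in the present sense is a feature that no design can avoid.

**Order.** Let $F^*(x)$ be the average of $F$ over all $n!$ orderings of the record. It is the part of opinion that depends on what was seen rather than on when.

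**Corollary 2:** If Assumption 1 holds and the pairs $(x_t,y_t)$ are identically distributed, then for every process with $m$ states,
$$\operatorname{Var}F^*\le C(m^2/n)^{\gamma/8}.$$

Reshuffling the record changes opinion, in mean square, by $2\operatorname{Var}F-2\operatorname{Var}F^*$. Drawing a new record changes it by $2\operatorname{Var}F$. When $n$ is much larger than $m^2$, the two changes are nearly equal. In particular, if opinion is free of order effects, it is nearly constant given the true state.

**Disagreement.** We return to Anna and Bruno, who need not use the same process.

**Corollary 3:** Consider two agents in the stationary model, each with $m$ states, verdicts $\pm1$, and perceptions satisfying Assumption 1. Compare the case in which they see the same record with the case in which they share the signals in $J_N$ and see independent signals at all other dates. The two probabilities of disagreement differ by at most $C(m^4/N)^{\gamma/8}$.

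For comparison, two Bayesians in a Gaussian problem, with perceptions as in case (c), disagree with probability at most $\arccos(\rho^2)/\pi$. This is small when errors are small, whatever $n$.

Compte and Postlewaite (2012) suggest that simple processes are less sensitive than Bayesian updating to errors in assessing evidence. That may well hold for expected payoffs. For the verdict itself, Corollary 3 says that any fixed amount of error undoes the effect of sharing the middle of the record.

**Three theories.** The same force acts within one mind, even with perfect perception. Let the signals $x_t=(x_t^1,x_t^2,x_t^3)$ be independent draws from a normal distribution with identity covariance and any mean. Theory $i$ says that the mean is $\mu$ times the $i$-th unit vector, where $\mu>0$. The log likelihood ratio of theory $i$ against theory $j$ is then $\mu(x_t^i-x_t^j)$.

The agent compares each pair of theories with a stationary $m$-state process that reads this ratio exactly. Any randomization is independent across the three comparisons. Let $V_{ij}=1$ if he prefers $i$ to $j$, and $V_{ij}=-1$ otherwise. His beliefs form a *cycle* if $V_{12}=V_{23}=V_{31}$. Let $\bar V_{ij}=E[V_{ij}\mid x_{J_N}]$.

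**Corollary 4:** For an absolute constant $C$,
$$\Big|\Pr(\text{cycle})-\tfrac14E\big[1+\bar V_{12}\bar V_{23}+\bar V_{23}\bar V_{31}+\bar V_{31}\bar V_{12}\big]\Big|\le C\left(\frac{m^4}{N}\right)^{1/24}.$$
In particular, if $E\bar V_{ij}^2\le\kappa$ for all three pairs, then
$$\Pr(\text{cycle})\ge\tfrac14-\tfrac38\kappa-C(m^4/N)^{1/24}.$$

The expression subtracted on the first line is the probability of a cycle when each comparison is given its own independent middle section of the record. The number $\kappa$ is small when neither the true distribution nor the two ends of the record settle the comparisons. For large $N$, the agent's beliefs then cycle about one time in four, as three coin tosses would. A Bayesian's beliefs never cycle.

After a cycle, whichever theory the agent selects from the three is one he rejects in some pairwise comparison. No method of handling three theories can then be consistent with his way of handling two.

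Tversky (1969) traced intransitivity to the neglect of small differences. Corollary 4 requires no particular form of neglect. It is a finite-memory relative of Arrow's theorem, with signals as voters. The link between cycles and sensitivity to noise is due to Kalai (2002, 2010).

## 5 Discussion

The results do not say that finite minds fail to learn. The function $E[F\mid x_{J_N}]$ depends on the true state, and Hellman and Cover (1970) show that a well-designed process can be very accurate. When nearly everybody reaches the right verdict, there is little variation to explain. The results have force for questions on which opinion remains divided. For those questions, a long shared experience adds almost nothing to what separate experiences would have achieved.

Both limitations on the agent are needed. With perception errors but unlimited memory, a Bayesian population responds to all the signals. With two states of mind but no errors, an agent can report whether the number of heads is even, which again depends on all the signals. It is the combination that confines opinion to a few of them.

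Nothing more can be said in general about the form of first and last impressions. With finitely many perceptions, any function of the first $N$ and the last $N$ of them can be computed with finitely many states. Whether primacy or recency prevails is a matter of design.

**Extensions.**

1. A committee whose members exchange their states of mind each period is a single mental process, with $m$ the number of joint states. The results apply whenever the vector of its members' perceptions satisfies Assumption 1.

2. If agents share a public randomization device, Proposition 1 holds conditional on its realization. Proposition 2 fails, since the device can direct everybody to the same date in the middle of the record.

3. The best exponent for the window in Proposition 2 lies between $5/2$ and $4$. We leave its value open, along with the case of signals that are correlated over time given the state.

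## 6 Appendix

**Preliminaries.** We include $u_t$ in $y_t$. This preserves Assumption 1, because averaging over $u_t$ does not increase $\|\cdot\|_p$. Thus $s_t=T_t(s_{t-1},y_t)$, and $V$ is a function of $y=(y_1,\dots,y_n)$. For any function $h$ of $y$, write $Kh=E[h\mid x]$, so that $F=KV$.

We use two standard facts about product spaces (see O'Donnell (2014), Chapters 8–10).

First, hypercontractivity extends to products: $\|Kh\|_2\le\|h\|_p$ for all $h$.

Second, every square integrable $h$ has an orthogonal decomposition $h=\sum_Ah_A$ over sets of dates. Here $h_A$ depends only on $y_A$ and has mean zero in each of these coordinates, and $E[h\mid y_B]=\sum_{A\subseteq B}h_A$. The same holds for functions of $x$, and $(Kh)_A=K(h_A)$. Hence
$$R(J)=\sum_{A\not\subseteq J}\|F_A\|_2^2 .$$

Apply Assumption 1 to $1+\varepsilon\varphi$, with $\varphi$ bounded and of mean zero, and expand to second order in $\varepsilon$. This gives $\|E[\varphi\mid x_t]\|_2^2\le(p-1)\|\varphi\|_2^2$, which extends to all square integrable $\varphi$ of mean zero. Using it one date at a time,
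$$\|F_A\|_2^2\le(p-1)^{|A|}\|V_A\|_2^2,\qquad\text{where }\sum_A\|V_A\|_2^2\le1. \tag{1}$$

Since $1/p=\gamma+(1-\gamma)/2$, Hölder's inequality gives $\|h\|_p\le\|h\|_1^\gamma\|h\|_2^{1-\gamma}$. A second application, to the sum over $t$, shows that for any functions $h_t$ of $y$,
$$\sum_t\|h_t\|_2^2\le1\quad\Longrightarrow\quad\sum_t\|Kh_t\|_2^2\le\Big(\sum_t\|h_t\|_1^2\Big)^\gamma. \tag{2}$$

For a set of dates $B$, define
$$D_t^B=E[V\mid y_B,y_1,\dots,y_t]-E[V\mid y_B,y_1,\dots,y_{t-1}].$$
This is the sum of the $V_A$ for which $t$ is the largest element of $A\setminus B$. It is zero if $t\in B$. We write $D_t$ when $B$ is empty.

**Lemma 1:** For every process with $m$ states and every $B$,
$$\sum_t\|D_t^B\|_2^2\le1\qquad\text{and}\qquad\sum_t\|D_t^B\|_1^{3/2}\le\sqrt m .$$

**Proof:** The first inequality follows from orthogonality. For the second, note that conditioning on $y_B$ leaves an $m$-state process with independent perceptions, some of them constant. By Jensen's inequality it is therefore enough to treat $B=\emptyset$.

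The martingale $M_t=E[V\mid y_1,\dots,y_t]$ is a function of $s_t$. Given the past, its increment $D_t$ has mean zero and a distribution that depends only on $s_{t-1}$. Let
$$\pi_{ts}=\Pr(s_{t-1}=s),\qquad r_{ts}=E\big[|D_t|\;\big|\;s_{t-1}=s\big],$$
with $r_{ts}=0$ if $\pi_{ts}=0$. The first inequality gives $\sum_{t,s}\pi_{ts}r_{ts}^2\le1$.

Take an independent copy of the whole process, denoted by primes. Given both pasts, the expectation of $|M_t-M_t'|$ is at least $|M_{t-1}-M_{t-1}'|$. If $s_{t-1}=s_{t-1}'=s$, the latter quantity is zero. The former is then the expectation of $|D_t-D_t'|$, which is at least $r_{ts}$ because $D_t'$ is independent with mean zero. Summing over dates,
$$\sum_{t,s}\pi_{ts}^2r_{ts}\le E|V-V'|=2\int_{-1}^1\Pr(V\le v)\Pr(V>v)\,dv\le1 .$$

The Cauchy–Schwarz inequality combines the two bounds into
$$\sum_{t,s}(\pi_{ts}r_{ts})^{3/2}\le1 .$$
Finally, by convexity, $\|D_t\|_1^{3/2}=(\sum_s\pi_{ts}r_{ts})^{3/2}\le\sqrt m\sum_s(\pi_{ts}r_{ts})^{3/2}$. ∎

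**Proof of Proposition 1.** Since $R(J)\le1$, and $R(J)=0$ when $J$ contains all dates, we may assume $m^2<N<n$. Fix an integer $k\ge2$. For each set $B$ let
$$h_t^B=E[D_t^B\mid y_B,y_t]=\sum_{A:\,A\setminus B=\{t\}}V_A .$$
Draw $B$ at random, leaving out each date independently with probability $1/k$. Let $h_t$ be the average of $h_t^B$ over $B$:
$$h_t=\sum_{A\ni t}\frac1k\Big(1-\frac1k\Big)^{|A|-1}V_A .$$
Conditional expectation does not increase norms, and the left sides in Lemma 1 are convex. Hence
$$\sum_t\|h_t\|_2^2\le1,\qquad\sum_t\|h_t\|_1^{3/2}\le\sqrt m .$$

Let $J$ be a set of $N$ dates with the largest values of $\|h_t\|_1$. For $t\notin J$ we have $\|h_t\|_1^{3/2}\le\sqrt m/N$. Therefore
$$\sum_{t\notin J}\|h_t\|_1^2\le\sqrt m\,\Big(\frac{\sqrt m}{N}\Big)^{1/3}=\Big(\frac{m^2}{N}\Big)^{1/3},$$
and (2) gives $\sum_{t\notin J}\|Kh_t\|_2^2\le(m^2/N)^{\gamma/3}$.

Suppose that $|A|\le k$ and $A\not\subseteq J$. Then $F_A$ appears in $Kh_t$, for some $t\notin J$, with coefficient at least $1/(ek)$. Using orthogonality for these sets and (1) for the larger ones,
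$$R(J)\le e^2k^2\Big(\frac{m^2}{N}\Big)^{\gamma/3}+(p-1)^k .$$
Choose the least $k\ge2$ for which $(p-1)^k\le(m^2/N)^{\gamma/3}$. Then $k$ is at most a constant, depending on $p$, times $1+\log(N/m^2)$. Lowering the exponent from $\gamma/3$ to $\gamma/4$ absorbs the factor $k^2$. ∎

The next lemma says that a solution of a short linear recurrence has no isolated peak. It is a discrete form of an inequality known for exponential sums (see Borwein and Erdélyi (2000)).

**Lemma 2:** Let $(a_i)_{i\ge0}$ be a real sequence that satisfies a linear recurrence of order $m$ with constant coefficients. For $q\in\{1,2\}$, $L\ge1$ and $i\ge L-1$,
$$|a_i|^q\le\frac mL\sum_{j:\,|j-i|<L}|a_j|^q .$$

**Proof:** Restrict all solutions of the recurrence to $\{0,\dots,L-1\}$. They form a space $W$ of dimension $d\le m$, which we equip with the $\ell^q$ norm $|\cdot|_q$.

Choose a basis $e^1,\dots,e^d$ of unit vectors. For $q=2$, take it orthonormal. For $q=1$, take an Auerbach basis, that is, one whose coordinate functionals also have norm one; every finite-dimensional normed space has such a basis. In both cases, every $w\in W$ satisfies
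$$|w_j|^q\le|w|_q^q\sum_{l=1}^d|e_j^l|^q .$$
The sums on the right add up to $d$ as $j$ varies. So there is a position $j_0$ with $|w_{j_0}|^q\le(m/L)|w|_q^q$ for all $w\in W$. Apply this to the shifted solution $w_j=a_{i-j_0+j}$. ∎

**Lemma 3:** In the stationary model, for every report $g$ and horizon $n$,
$$\|D_t\|_2^2\le\frac{4m^2}{\min(t,\,n-t+1)} .$$

**Proof:** Let $P$ be the transition matrix of the Markov chain $(s_t)$, and $\pi_i$ the distribution of $s_i$. Let $v_j=P^jg$, and define
$$\varphi_j(s,y)=v_j(T(s,y))-v_{j+1}(s),\qquad w_j(s)=E\,\varphi_j(s,y_1)^2,\qquad c(i,j)=\sum_s\pi_i(s)w_j(s).$$
Then $D_t=\varphi_{n-t}(s_{t-1},y_t)$, so $\|D_t\|_2^2=c(t-1,n-t)$. The same formula for horizon $l+1$ shows that
$$\sum_{i+j=l}c(i,j)=\operatorname{Var}g(s_{l+1})\le1\qquad\text{for every }l\ge0. \tag{3}$$

By the Cayley–Hamilton theorem, each of the sequences $i\mapsto\pi_i(s)$ and $j\mapsto\varphi_j(s,y)$ satisfies a linear recurrence of order $m$. Put $i=t-1$, $j=n-t$ and $L=\min(t,n-t+1)$. Apply Lemma 2 to the first sequence with $q=1$. Apply it to the second with $q=2$, and take expectations over $y$. Multiplying the results and summing over $s$,
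$$c(i,j)\le\frac{m^2}{L^2}\sum_{|i'-i|<L}\ \sum_{|j'-j|<L}c(i',j').$$
In this double sum $i'+j'$ takes fewer than $4L$ values. By (3), the sum is at most $4L$. ∎

**Proof of Proposition 2.** We may assume $N\ge m^4$ and $n>2N$. Let $b=\lceil\sqrt{m^4N}\rceil$, so that $b\le N$.

We first find a block of recent dates that has little effect. By (1),
$$\sum_A|A|\,\|F_A\|_2^2\le\max_k\,k(p-1)^k\le\frac1{2-p}.$$
The last $N$ dates contain $\lfloor N/b\rfloor$ disjoint blocks of $b$ consecutive dates, and a set $A$ meets at most $|A|$ of them. Hence one of these blocks, say $I=\{u-b+1,\dots,u\}$, satisfies
$$\sum_{A\cap I\ne\emptyset}\|F_A\|_2^2\le\frac1{(2-p)\lfloor N/b\rfloor}\le\frac4{2-p}\Big(\frac{m^4}N\Big)^{1/2}. \tag{4}$$

Let $B=\{u+1,\dots,n\}$. Consider a set $A\not\subseteq J_N$ that does not meet $I$. It contains a date between $N+1$ and $n-N$, so the largest element of $A\setminus B$ lies between $N+1$ and $u-b$. By orthogonality, these sets contribute to $R(J_N)$ at most
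$$\sum_{t=N+1}^{u-b}\|KD_t^B\|_2^2. \tag{5}$$

Conditional on $y_B$, the verdict is a function of $s_u$ with values in $[-1,1]$. We may therefore apply Lemma 3 with horizon $u$ and this function as the report. For each $t$ in (5) we have $\min(t,u-t+1)\ge b$, so
$$\|D_t^B\|_1\le\|D_t^B\|_2\le2m/\sqrt b .$$
Lemma 1 now gives
$$\sum_{t=N+1}^{u-b}\|D_t^B\|_1^2\le\sqrt m\,\Big(\frac{2m}{\sqrt b}\Big)^{1/2}=\Big(\frac{4m^4}b\Big)^{1/4}\le\sqrt2\,\Big(\frac{m^4}N\Big)^{1/8}.$$
By (2), the sum (5) is at most $\sqrt2\,(m^4/N)^{\gamma/8}$. Adding (4) completes the proof. ∎

**Proof of Proposition 3.** Let $d=k^{3/2}/16$, which exceeds 1. The process has $k$ waiting states, followed by a ladder $\{-k,\dots,k\}$. The agent starts in the first waiting state. In each period he advances with probability $1/d$, regardless of the signal, and from the last waiting state he advances to rung $0$. On the ladder he moves by $y_t$ until he reaches $\pm k$, where he stays. His report is $s/k$ on the ladder and $0$ while waiting.

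Let $W$ be the date at which he first reaches rung $0$. It has mean $kd$ and variance at most $kd^2=k^4/256$. By Chebyshev's inequality, $|W-kd|<k^2/8$ with probability at least $3/4$.

Let $I$ be the set of dates in $[kd+k^2/8,\ kd+3k^2/8]$. It has at least $k^2/4$ elements. For $t\in I$, the event just described implies $0<t-W<k^2/2$. Given such a $W$, we have $E[s_{t-1}^2\mid W]\le k^2/2$, so the agent has been absorbed by date $t-1$ with probability at most $1/2$. He therefore moves on the ladder at date $t$ with probability at least $3/8$.

The verdict is $1/k$ times the sum of $y_t$ over the dates at which he moves on the ladder. Whether he does so at date $t$ is determined before $t$. It follows that for $t\in I$,
$$E[Fx_t]=E[Vx_t]=\frac\rho k\Pr(\text{he moves on the ladder at }t)\ge\frac{3\rho}{8k}.$$
If $J$ omits at least $k^2/8$ dates of $I$, Bessel's inequality gives
$$R(J)\ge\frac{k^2}8\Big(\frac{3\rho}{8k}\Big)^2>\frac{\rho^2}{60}.$$
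In case (i), $|J|\le m^2/100\le k^2/8$. In case (ii), $N<kd$ and $n\ge2kd+3k^2/8$, so $J_N$ omits all of $I$. ∎

**Lemma 4:** Assumption 1 holds in cases (a), (b) and (c), with $p$ as stated there.

**Proof:** Case (c) is the theorem of Nelson (1973): if $(z,y)$ is bivariate normal with correlation $\rho$, then $\|E[\varphi(y)\mid z]\|_2\le\|\varphi(y)\|_{1+\rho^2}$.

For the other cases, fix a date. Let $\ell(x,y)$ be the density of the distribution of $y$ given $x$, relative to the marginal distribution of $y$. We use two properties:

* For some $\alpha\in(0,1)$, the distribution of $y$ given $x$ is a mixture that puts weight $\alpha$ on a distribution not depending on $x$.
* $E\sup_x\ell(x,y)^2\le\Gamma$ for some finite $\Gamma$.

In case (a) we may take $\alpha=\varepsilon$ and $\Gamma=\varepsilon^{-2}$. In case (b) we may take $\alpha=\Pr(|\xi|>\beta/\sigma)$. There $\ell(x,y)\le\exp(2\beta|y|/\sigma^2+\beta^2/2\sigma^2)$, so $\Gamma$ depends only on $\beta/\sigma$.

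Write $K\varphi=\text{constant}+(1-\alpha)K'\varphi$, where $K'$ is the other component of the mixture. If $\varphi$ has mean zero, then
$$\|K\varphi\|_2^2\le(1-\alpha)^2E[K'(\varphi^2)]\le(1-\alpha)\|\varphi\|_2^2 .$$
The same bound then holds, on functions of mean zero, for the adjoint $K^*h=E[h(x)\mid y]$. Also $(K^*h)^2\le\|h\|_2^2\sup_x\ell(x,y)$, so $\|K^*h\|_4\le\Gamma^{1/4}\|h\|_2$.

Interpolate between these two bounds by Hölder's inequality. For some $q>2$ close to $2$, depending only on $\alpha$ and $\Gamma$, we obtain
$$(q-1)\|K^*h\|_q^2\le\|h\|_2^2\qquad\text{whenever }Eh=0 .$$
Rio (2009, Proposition 2.1) shows that $\|a+Z\|_q^2\le a^2+(q-1)\|Z\|_q^2$ for $q\ge2$, any constant $a$, and any $Z$ with mean zero. Hence $\|K^*h\|_q\le\|h\|_2$ for all $h$. By duality, Assumption 1 holds with $p=q/(q-1)$. ∎

**Proof of Corollary 1.** After conditioning, the pairs $(x_t,y_t)$ are still independent. At a weak date, case (b) applies. At any other date $x_t$ is constant, and Assumption 1 reduces to $|E\varphi|\le\|\varphi\|_p$. Apply Proposition 1. ∎

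**Proof of Corollary 2.** We may assume $n\ge m^2$. Take $N=\lceil m\sqrt n\rceil$, and let $J$ be given by Proposition 1. Since $F^*$ is symmetric, $\|F_A^*\|_2$ depends only on $|A|$. Among the sets of any given positive size, the fraction contained in $J$ is at most $N/n$. Splitting the sum below according to whether $A\subseteq J$,
$$\operatorname{Var}F^*=\operatorname{Cov}(F,F^*)=\sum_{A\ne\emptyset}E[F_AF_A^*]\le\Big(\sqrt{N/n}+\sqrt{R(J)}\Big)\sqrt{\operatorname{Var}F^*}.$$
Thus $\operatorname{Var}F^*\le2N/n+2R(J)\le C(m^2/n)^{\gamma/8}$. ∎

**Proof of Corollary 3.** Let $F$ and $G$ be the two agents' expected verdicts given the record. Let $\bar F$ and $\bar G$ be their expectations given $x_{J_N}$. The two probabilities of disagreement are $(1-E[FG])/2$ and $(1-E[\bar F\bar G])/2$. Now
$$E[FG]-E[\bar F\bar G]=E[(F-\bar F)(G-\bar G)],$$
and the result follows from the Cauchy–Schwarz inequality and Proposition 2. ∎

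**Proof of Corollary 4.** The indicator of a cycle is
$$\tfrac14(1+V_{12}V_{23}+V_{23}V_{31}+V_{31}V_{12}).$$
Consider the first product. Regard $x_t^2$ as the signal, and $\mu(x_t^1-x_t^2)$ and $\mu(x_t^2-x_t^3)$ as two agents' perceptions of it. They are independent given the signal, and each has squared correlation $1/2$ with it. By Nelson's theorem, Assumption 1 holds with $p=3/2$, so $\gamma=1/3$.

As in the proof of Corollary 3, $E[V_{12}V_{23}]$ is within $C(m^4/N)^{1/24}$ of
$$E\big[E[V_{12}\mid x^2_{J_N}]\;E[V_{23}\mid x^2_{J_N}]\big].$$
This equals $E[\bar V_{12}\bar V_{23}]$, because $\bar V_{12}$ and $\bar V_{23}$ are independent given $x^2_{J_N}$. The other two products are treated in the same way. The last claim follows from $ab+bc+ca\ge-(a^2+b^2+c^2)/2$. ∎
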